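\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\def\E{\mathbb{E}}\def\P{\mathbb{P}}\def\R{\mathbb{R}}\def\N{\mathcal{N}}
\def\X{\mathbf{X}}\def\B{\mathbf{B}}\def\x{\mathbf{x}}\def\y{\mathbf{y}}
\def\z{\mathbf{z}}\def\bv{\mathbf{v}}\def\bu{\mathbf{u}}\def\1{\mathbf{1}}
\def\bt{{\boldsymbol\theta}}\def\be{{\boldsymbol\varepsilon}}\def\bxi{{\boldsymbol\xi}}
\def\dd{\mathrm{d}}\def\op{\mathrm{op}}\def\Id{\mathrm{Id}}
\def\DKL{D_{\mathrm{KL}}}\def\dTV{d_{\mathrm{TV}}}\def\sT{\mathsf{T}}
\DeclareMathOperator{\Var}{Var}\DeclareMathOperator{\osc}{osc}\DeclareMathOperator{\cl}{cl}

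\title{A fourth-moment threshold for posterior sampling and empirical Bayes\\ in linear models with arbitrary designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Empirical Bayes in a linear model requires computing with a high-dimensional posterior. For an arbitrary design $\X$, this posterior is known to be tractable when the noise level exceeds $\|\X\|_\op$ times the largest coefficient allowed by the prior. That condition excludes every detectable effect, however rare. For worst-case responses it cannot be improved by more than a constant factor.

We show that for responses drawn from the model, the largest coefficient can be replaced by a moment of the prior. If the noise level exceeds $\|\X\|_\op$ times the $L^q$ norm of the prior by a polylogarithmic factor, then an annealed block Metropolis algorithm samples the posterior in polynomial time for $q>4$, and in quasi-polynomial time for $q=4$. Nothing else is assumed about the design or the prior. The exponent $4$ is sharp for the mixing of local Markov chains. As consequences, we obtain a polynomial-time sampler for sparse linear mixed models that is valid for every design and every noise level, and an algorithm that maximizes the marginal likelihood globally without a convexity assumption.
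\end{abstract}

\section{Introduction}

An empirical Bayes (EB) procedure, in the sense of Robbins \cite{Rob}, fits a prior to the data and then draws inferences from the fitted posterior. In the Gaussian sequence model, both steps involve only one-dimensional integrals. The situation is different in the linear model
\begin{equation}\label{eq:model}
\y=\X\bt+\be,\qquad \theta_1,\ldots,\theta_p\overset{iid}{\sim}g,\qquad \be\sim\N(0,\sigma^2\Id),
\end{equation}
with a deterministic design $\X\in\R^{n\times p}$. Here the posterior $\pi_\y=P_g(\bt\mid\y)$ and the negative marginal log-likelihood $\bar F_n(g)=-p^{-1}\log P_g(\y)$ are defined by $p$-dimensional integrals that are in general not log-concave.

Fan, Guan, Shen and Wu \cite{FGSW} developed a gradient flow method for EB in this model. Their convergence analysis rests on a log-Sobolev inequality (LSI) for a smoothed version of $\pi_\y$. The LSI holds for every design, provided that $g$ is supported on $[-M,M]$ and
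\begin{equation}\label{eq:old}
\sigma^2>M^2\|\X\|_\op^2 .
\end{equation}
When $M^2$ is comparable to the variance of $g$, this is a bound on the fraction of variance explained by the signal. The effect size distributions that motivate EB in genetics, however, are sparse or heavy-tailed, and for them \eqref{eq:old} is far more restrictive. It forces $|\theta_j|\,\|\x_j\|<\sigma$ for every column $\x_j$, so that no variable can have a detectable effect.

Making the large effects rare does not help any argument that is uniform in $\y$. Take $g=(1-w)\delta_0+w\delta_M$ with any $w\in(0,1)$. By varying $\X$ and $\y$, one obtains as a posterior every Ising model whose interaction spectrum has width less than $M^2\|\X\|_\op^2/(4\sigma^2)$. Sampling is NP-hard once that width exceeds $1$ \cite{GKK}.

In EB, though, $\y$ comes from the model. We therefore ask which feature of the prior determines whether the posterior can be sampled for \emph{every design and typical data}. For local Markov chains the answer is the fourth moment. Write $\|g\|_q=(\int|\theta|^q\dd g)^{1/q}$. Our results are the following.

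\begin{enumerate}[1.]
\item For any design and any prior satisfying
\begin{equation}\label{eq:new}
\sigma^2\ge C_q(\log p)^{12}\,\|g\|_q^2\,\|\X\|_\op^2,
\end{equation}
the posterior satisfies a weak Poincar\'e inequality for an explicit block Metropolis chain. Annealing this chain samples $\pi_\y$ in total variation. The running time is polynomial if $q>4$ and quasi-polynomial if $q=4$ (Theorems \ref{thm:wpi} and \ref{thm:sampling}). Columns may be duplicated or arbitrarily collinear, and there may be $p/\mathrm{polylog}(p)$ effects at or above the detection threshold. If the prior has a Gaussian convolution factor that dominates the rest in $L^q$, then no condition on $\X$ or $\sigma$ is needed at all (Corollary \ref{cor:mixed}).

\item When the prior is unknown, under a condition of the same form, the marginal likelihood can be maximized globally and the fitted posterior can be sampled (Theorem \ref{thm:eb}). The error is $o(1)$ in the \emph{unnormalized} log-likelihood. The running time is polynomial for priors with a bounded number of atoms. It is quasi-polynomial for the nonparametric maximum likelihood estimator (NPMLE) when $M\|\X\|_\op/\sigma$ is polylogarithmic.

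\item The threshold $\sigma\approx\|g\|_4\|\X\|_\op$ is sharp up to polylogarithmic factors. A polylogarithmic factor below it, all local chains can mix slowly for typical data. For each $q<4$ this can happen even when \eqref{eq:new} holds with a polynomial margin (Theorem \ref{thm:lower}).
\end{enumerate}

Section \ref{sec:method} describes the algorithm, Section \ref{sec:theory} states the guarantees, and Section \ref{sec:discussion} discusses their limits. The proofs are in the appendices.

\subsection{Related work}

\noindent{\bf Empirical Bayes in the linear model.}
Consistency of the NPMLE was proved in \cite{MSS,FGSW}. The flow of \cite{FGSW} provably reaches a near-NPMLE under a uniform LSI together with convexity of $\bar F_n$ on a sub-level set. A parametric analogue is analyzed for i.i.d.\ designs in \cite{FKLLS}. The method of moments of \cite{FSWW} estimates a subgaussian prior efficiently for a broad class of designs; it is not a method for computing the posterior.

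\medskip\noindent{\bf Sampling under spectral conditions.}
The LSI of \cite{FGSW} adapts an argument of Bauerschmidt and Bodineau \cite{BB}. Related decompositions are used by Montanari and Wu \cite{MW} and by Bruna and Han \cite{BH}. These criteria involve the largest variance of an exponential tilt of $g$. For the two-point prior above, that quantity equals $M^2/4$ whatever the value of $w$.

\medskip\noindent{\bf Sampling with sparse priors.}
Yang, Wainwright and Jordan \cite{YWJ} prove rapid mixing under restricted eigenvalue and signal strength conditions. Kumar, Sarkar, Tian and Zhu \cite{KSTZ1,KSTZ2} sample spike-and-slab posteriors for typical data at every noise level, for random designs with restricted isometry properties. On such designs they allow lower noise than we do. Their assumptions exclude collinear columns, and they treat specific priors.

\medskip\noindent{\bf Techniques.}
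Two independent samples of a quadratic Gibbs measure form a zero-field Ising model on the set where they disagree. This classical duplication device \cite{Gin} was recently used to bound covariance matrices by Bandeira, El Alaoui and R\"odder \cite{BER} and by Paliy and Sohn \cite{PS}. Exchanging clusters between two samples also underlies \cite{JS,vdB,Hou}. Weak Poincar\'e inequalities were introduced in \cite{RW} and applied to annealing by Huang, Mohanty, Rajaraman and Wu \cite{HMRW}. The new ingredients here are a notion of cluster that makes sense for a dense matrix and coefficients of many sizes, and a proof that these clusters are small and nearly orthogonal. That proof uses Maurey's sampling method, in the spirit of \cite{RV}.

\subsection{Notational conventions}

$\mathcal P(M)$ is the set of distributions on $[-M,M]$, and $\N_\tau=\N(0,\tau^2)$. We write $\|\cdot\|$ for the Euclidean norm and $\osc f=\sup f-\inf f$. For $V\subseteq[p]$, $\Pi_V$ is the orthogonal projection onto the span of $\{\x_j:j\in V\}$. Constants $C,C_q$ depend at most on $q$ and may change between occurrences. Running times are expressed through
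\[
\sT_q(L)=\exp(C_qL)\ \text{ if } q>4,\qquad \sT_4(L)=\exp(CL^2).
\]
We assume exact real arithmetic and access to independent draws from $g$.

\section{Annealed block Metropolis method}\label{sec:method}

Replacing $(\X,\y,\bt)$ by $(\X/\|\X\|_\op,\ \y/\sigma,\ \bt\|\X\|_\op/\sigma)$, we may assume
\begin{equation}\label{eq:normal}
\sigma=\|\X\|_\op=1 .
\end{equation}
This normalization is in force in this section and in Appendices \ref{app:wpi}--\ref{app:eb}.

\subsection{A block Metropolis chain}\label{sec:chain}

Large coefficients on nearly dependent columns must be updated together. We select such columns by growing a random list. Draw $j_1$ uniformly from $[p]$. Given $(j_1,\ldots,j_i)$, append a new index $k$ with probability
\begin{equation}\label{eq:grow}
\frac{\|\Pi_{\{j_1,\ldots,j_i\}}\x_k\|^2}{4i},
\end{equation}
and stop with the remaining probability. Since
\begin{equation}\label{eq:trace}
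\sum_{k=1}^p\|\Pi_V\x_k\|^2=\operatorname{Tr}(\Pi_V\X\X^\top)\le|V|,
\end{equation}
the probability of stopping is at least $3/4$ at each stage. Let $\mu$ be the law of a uniformly random subset of the final list. It depends only on $\X$.

Put $\ell(\bt)=\exp(-\|\y-\X\bt\|^2/2)$. The kernel $Q$ stays at $\bt$ with probability $1/2$. Otherwise it draws $S\sim\mu$, forms $\tilde\bt$ by redrawing the coordinates in $S$ independently from $g$, and accepts $\tilde\bt$ with probability $\min\{1,\ell(\tilde\bt)/\ell(\bt)\}$. This kernel is reversible for $\pi_\y$ and positive semidefinite. Each step takes $\mathrm{poly}(n,p)$ operations. Its Dirichlet form is
\[
\mathcal E_\y(f)=\frac12\iint(f(\bt)-f(\tilde\bt))^2\,\pi_\y(\dd\bt)\,Q(\bt,\dd\tilde\bt).
\]

\subsection{Annealing in the noise level}\label{sec:anneal}

Our analysis needs the data to follow the model at every stage. We therefore anneal by adding noise, rather than by tempering $\ell$. Draw one vector $\z\sim\N(0,\Id)$, and let $0=t_0<\cdots<t_N=\pi/2$ be equally spaced. For $i\ge1$, the vector $\y_i=\y+\z\cot t_i$ follows \eqref{eq:model} with noise variance $1/\sin^2t_i$. Its posterior is $\pi_i\propto e^{H_i}g^{\otimes p}$, where
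\[
H_i(\bt)=\langle \y\sin^2t_i+\z\sin t_i\cos t_i,\ \X\bt\rangle-\tfrac12\sin^2t_i\,\|\X\bt\|^2 .
\]
Thus $\pi_0=g^{\otimes p}$ and $\pi_N=\pi_\y$. Let $Q_i$ be the kernel of Section \ref{sec:chain} with $e^{H_i}$ in place of $\ell$.

The sampler draws $\bt^0\sim g^{\otimes p}$, obtains $\bt^i$ from $\bt^{i-1}$ by $T$ steps of $Q_i$, and returns $\bt^N$. We write $\rho_{g,\y}$ for the law of the output given $\y$.

\subsection{Maximizing the marginal likelihood}\label{sec:mml}

A run of the sampler also produces the logarithm of the annealed importance weight of \cite{Neal},
\[
W_g=\sum_{i=1}^N(H_i-H_{i-1})(\bt^{i-1}).
\]
For every $g$ and $\y$, the mean of $W_g$ is a lower bound on $\Psi(g)=\log\{P_g(\y)/P_{\delta_0}(\y)\}$, whether or not the chain mixes. Note that $\Psi(g)$ equals $-p\bar F_n(g)$ up to a term free of $g$. We average $W_g$ over independent runs for each $g$ in a finite net, and let $\hat g$ be the prior with the largest average. A prior for which the chain mixes poorly can only be undervalued, so the sampler has to be accurate only at the maximizer.

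\section{Theoretical guarantees}\label{sec:theory}

Throughout, $\delta\in(0,1/3]$ is an error tolerance. In Sections \ref{sec:sampling} and \ref{sec:eb}, $q\ge4$ is fixed.

\subsection{Posterior sampling}\label{sec:sampling}

\begin{assumption}\label{ass}
For a sufficiently large constant $C_q$ and a given level $L\ge1$,
\[
\sigma^2\ge C_q\,L^{12}\,\|g\|_q^2\,\|\X\|_\op^2 .
\]
\end{assumption}

\begin{theorem}\label{thm:wpi}
Suppose Assumption \ref{ass} holds with $L=\log(p/\delta)$. Then there is a function $r(\y)\ge0$ with $\E_g[r(\y)]\le\delta$ such that, for all $\y$ and all bounded measurable $f$,
\[
\Var_{\pi_\y}(f)\le \sT_q(L)\,\mathcal E_\y(f)+r(\y)\,(\osc f)^2 .
\]
\end{theorem}

\begin{theorem}\label{thm:sampling}
Suppose Assumption \ref{ass} holds with $L=\log(p/\delta)$. Let $\bar g$ be $g$ conditioned on $|\theta|\,\|\X\|_\op/\sigma\le p/\delta$. For suitable $N,T\le\sT_q(L)$, the sampler of Section \ref{sec:anneal} satisfies
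\[
\E_g\,\dTV\big(\rho_{\bar g,\y},\,P_g(\bt\mid\y)\big)\le\delta .
\]
In particular, for $q>4$ it runs in time $\mathrm{poly}(n,p,1/\delta)$.
\end{theorem}

For example, let a fraction $w$ of the coefficients be nonzero, with sizes up to $Z\sigma/\|\X\|_\op$. Condition \eqref{eq:old} requires $Z<1$. Assumption \ref{ass} requires only $w\le(C_qZL^6)^{-q}$. So $Z$ may be any power of $\log p$ with $w=1/\mathrm{polylog}(p)$, and $Z$ may be a power of $p$ when $w$ is polynomially small.

The reparametrization of \cite{FGSW} moves Gaussian noise into the prior. Applying it in reverse gives the following.

\begin{corollary}\label{cor:mixed}
Let $g=\N_\tau*h$ and $L=\log(p/\delta)$, and suppose that
\[
\tau^2+\sigma^2/\|\X\|_\op^2\ge C_qL^{12}\|h\|_q^2 .
\]
Given draws from $h$, the posterior can be sampled with expected total variation error at most $\delta$ in time $\mathrm{poly}(n,p)\,\sT_q(L)$. If $\tau^2\ge C_qL^{12}\|h\|_q^2$, this holds for every design and every $\sigma>0$.
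\end{corollary}

With a spike-and-slab $h$, this prior is that of the Bayesian sparse linear mixed model \cite{ZCS}: a Gaussian polygenic background plus a sparse set of larger effects. The fraction of variance explained by $\X\bt$ is unrestricted.

The proof of Theorem \ref{thm:wpi}, in Appendix \ref{app:wpi}, has three steps.
\begin{enumerate}
\item Two posterior samples $\bt,\bt'$ are dependent, but each has law $g^{\otimes p}$ after averaging over $\y$. If each is large at a given coordinate with probability $w$, then the set where either is large behaves, in union bounds, like a random set of density $2\sqrt w$. This square root turns a second moment into a fourth moment.
\item We partition the coordinates into small clusters whose contributions to $\X(\bt-\bt')$ have length $O(L)$ and are nearly orthogonal. Individual coordinates may contribute much more, but these contributions cancel within each cluster.
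\item Exchanging clusters between the two samples then defines a high-temperature Ising model. Its Poincar\'e inequality bounds $f(\bt)-f(\bt')$ in terms of single-cluster moves, which $Q$ can propose.
\end{enumerate}
Theorem \ref{thm:sampling} and Corollary \ref{cor:mixed} are proved in Appendix \ref{app:anneal}.

\subsection{Global computation of the NPMLE}\label{sec:eb}

Let $\mathcal G=\{g\in\mathcal P(M):\|g\|_q\le b\}$. For $K\le p$, let $\mathcal G_K$ consist of the members of $\mathcal G$ with at most $K$ atoms, at unknown locations. Set $\bar M=\max\{2,M\|\X\|_\op/\sigma\}$ and $L=\log(p\bar M/\delta)$.

\begin{theorem}\label{thm:eb}
Let $(\mathcal H,D)$ be either $(\mathcal G_K,KL)$ or $(\mathcal G,\bar M^2L^2)$. Suppose that $\y$ follows \eqref{eq:model} with an unknown prior $g_*\in\mathcal H$, and that $\sigma^2\ge C_qD^{12}b^2\|\X\|_\op^2$. Using at most $\sT_q(D)$ Metropolis steps, the method of Section \ref{sec:mml} returns $\hat g\in\mathcal P(M)$ such that, with probability at least $1-\delta$,
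\[
\bar F_n(\hat g)\le\inf_{g\in\mathcal H}\bar F_n(g)+\frac\delta p,
\qquad
\DKL\big(\rho_{\hat g,\y}\,\|\,P_{\hat g}(\bt\mid\y)\big)\le\delta .
\]
\end{theorem}

No initialization or convexity condition is needed. Accuracy well below $o(1)$ in $\bar F_n$ matters here, because all sufficiently sparse priors have the same value of $\bar F_n$ up to $o(1)$.

Theorem \ref{thm:sampling} concerns data drawn from the prior that the sampler uses, whereas $\hat g$ depends on $\y$. The proof in Appendix \ref{app:eb} closes this gap by showing that $\y$ is automatically typical for the prior that maximizes its likelihood.

\subsection{Sharpness of the fourth moment}

\begin{theorem}\label{thm:lower}
Let $N\to\infty$, and let $s$ be an integer with $\log^2N\le s\le N^{1/10}$. There are a design with $p=2sN^2$ columns and a two-point prior $g$ such that, with $\sigma=1$,
\begin{equation}\label{eq:lowerscale}
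\|g\|_q^2\|\X\|_\op^2=4sN(s^4/N^2)^{2/q}\qquad\text{for all }q>0,
\end{equation}
and the following holds with probability tending to $1$. There is a set $A$ with $\pi_\y(A)\in[1/4,3/4]$ such that every Markov kernel $Q'$ that preserves $\pi_\y$ and changes fewer than $2s$ coordinates per step satisfies
\[
\int_AQ'(\bt,A^c)\,\pi_\y(\dd\bt)\le2e^{-s/10}.
\]
\end{theorem}

Such a chain needs at least $e^{s/20}$ steps to come within total variation distance $1/8$ of the posterior, even from the warm start $\pi_\y(\cdot\mid A)$. The same is true of $Q$, whose blocks have size at least $2s$ with probability at most $4^{1-2s}$.

For $q=4$ the right side of \eqref{eq:lowerscale} is $4s^3$. Taking $s=\lceil\log^3N\rceil$ shows that Theorem \ref{thm:wpi} fails at $\sigma^2=\|g\|_4^2\|\X\|_\op^2/\mathrm{polylog}(p)$. For $q<4$, take $s$ to be a small power of $N$. Then $\sigma^2\ge p^c\|g\|_q^2\|\X\|_\op^2$ for some $c>0$, and yet chains that update up to $p^c$ coordinates need $\exp(p^c)$ steps. The proof is in Appendix \ref{app:lower}.

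\section{Discussion}\label{sec:discussion}

For typical data, rare large effects do not obstruct posterior computation on any design, and the fourth moment measures how rare they must be. The results have three limitations.
\begin{enumerate}
\item (Logarithmic factors) We have not optimized the power of $L$ or the degree of the polynomial running time, and both are too large to guide practice. Because of the factor $L^{12}$, our theorems do not contain the dimension-free LSI of \cite{FGSW} for a fixed bounded prior. We do not know whether this factor can be replaced by a constant.
\item (Nonlocal algorithms) Theorem \ref{thm:lower} concerns the mixing of local chains. Its posterior is essentially a law on perfect matchings, which can be sampled by other means. The moment threshold for general polynomial-time algorithms may lie below $4$.
\item (Optimization over priors) Theorem \ref{thm:eb} searches a net and assumes a well-specified model. It does not analyze the gradient flow of \cite{FGSW}, and it does not give polynomial time for the full nonparametric class.
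\end{enumerate}

\appendix

\section{Proof of the weak Poincar\'e inequality}\label{app:wpi}

By decreasing $\delta$ and enlarging $C_q$, we may assume that $L=\log(p/\delta)$ exceeds any given constant depending on $q$. Set
\[
m=\lceil C_1L\rceil,\qquad \eta=L^{-21/4},\qquad \omega=L^{-6},
\]
where $C_1=C_1(q)$ is large. Write $\bar\theta_j=\theta_j-\E\theta_j$. Assumption \ref{ass} gives $\E|\bar\theta_j|^q\le\omega^q$.

Draw $(\bt,\y)$ from the model, and draw $\bt'\sim\pi_\y$ independently of $\bt$ given $\y$. Then $(\bt,\bt')\sim\pi_\y\otimes\pi_\y$ given $\y$. Moreover, with $\be'=\y-\X\bt'$, the pair $(\bt',\be')$ has the same law as $(\bt,\be)$. Define
\[
a_j=\max\{|\bar\theta_j|,|\bar\theta_j'|\},\qquad \bv_S=\sum_{j\in S}(\theta_j-\theta_j')\,\x_j .
\]
By Markov's inequality, the event $E_0=\{\max_ja_j\le e^L\}$ has probability at least $1-\delta/20$.

\begin{lemma}\label{lem:spread}
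For $I\subseteq[p]$, numbers $c_j\ge0$, and $u\in[4,q]$,
\[
\P[a_jc_j>1\text{ for all }j\in I]\le\prod_{j\in I}2(\omega c_j)^{u/2}.
\]
\end{lemma}
\begin{proof}
The event is a union, over $I_0\subseteq I$, of the intersections of
\[
\{|\bar\theta_j|c_j>1\ \forall j\in I_0\}\quad\text{and}\quad\{|\bar\theta_j'|c_j>1\ \forall j\in I\setminus I_0\}.
\]
The probability of an intersection is at most the geometric mean of the two probabilities. Each of these factorizes over coordinates, and $\P[|\bar\theta_j|c_j>1]\le(\omega c_j)^u$.
\end{proof}

\subsection{Clusters}

Call $V\subseteq[p]$ \emph{closed} if
\[
a_k\|\Pi_V\x_k\|\le\eta\qquad\text{for all }k\notin V .
\]
The set $[p]$ is closed. Since $\|\Pi_V\x_k\|$ increases with $V$, intersections of closed sets are closed. Let $\cl(j)$ be the smallest closed set containing $j$.

The \emph{clusters} are the equivalence classes of the relation $\cl(j)=\cl(k)$. For a cluster $S$, write $\cl(S)\supseteq S$ for the common closure of its elements. Every closed set is a union of clusters. The partition into clusters depends only on $(a_j)$, so it is unchanged when $\theta_j$ and $\theta_j'$ are exchanged.

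\begin{lemma}\label{lem:closure}
There is a deterministic $\mu_0\ge1/\sT_q(L)$ such that, with probability at least $1-\delta/10$, for every $j$ we have $|\cl(j)|\le m$ and $\mu(S)\ge\mu_0$ for all $S\subseteq\cl(j)$.
\end{lemma}
\begin{proof}
For a list $J=(j_1,\ldots,j_r)$ of distinct indices, put
\[
\lambda_i=\|\Pi_{\{j_1,\ldots,j_{i-1}\}}\x_{j_i}\|,\qquad w(J)=\prod_{i=2}^r\frac{\lambda_i^2}{4(i-1)} .
\]
The list generated by \eqref{eq:grow} begins with $J$ with probability $w(J)/p$. By \eqref{eq:trace}, we have $\sum_{|J|=r}w(J)\le p\,4^{1-r}$.

Call $J$ \emph{active} if $a_{j_i}\lambda_i>\eta$ for all $i\ge2$. If $V$ is not closed, an index that violates closedness belongs to every closed superset of $V$. Adding such indices one at a time shows that $\cl(j)$ is the set of entries of an active list starting at $j$.

Let $\gamma=q/4-1$. For large $L$ we have $8m\omega^2\le\eta^2$. Hence for $r\le m+1$, Lemma \ref{lem:spread} gives
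\[
\P[J\text{ is active}]\le\prod_{i=2}^r2\Big(\frac{\omega^2\lambda_i^2}{\eta^2}\Big)^{1+\gamma}\le w(J)^{1+\gamma}.
\]
An active list of length $m+1$ therefore exists with probability at most $p4^{-m}$.

If $q>4$, set $w_0=4^{-m}$. An active list of length at most $m$ with $w(J)<w_0$ exists with probability at most $2p4^{-\gamma m}$. If $q=4$, set $w_0=(\eta^2e^{-2L}/(4m))^m$. On $E_0$, every active list of length at most $m$ then has $w(J)\ge w_0$.

For $C_1$ large, the exceptional events have total probability at most $\delta/10$. Off these events, each subset of $\cl(j)$ has $\mu$-probability at least $\mu_0=\frac34\,2^{-m}w_0/p$.
\end{proof}

The next lemma shows that large contributions cancel within clusters.

\begin{lemma}\label{lem:neutral}
With probability at least $1-\delta/5$, the conclusion of Lemma \ref{lem:closure} holds, every cluster has $\|\bv_S\|\le CL$, and distinct clusters satisfy $|\langle\bv_S,\bv_{S'}\rangle|\le C\eta L^2$.
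\end{lemma}
\begin{proof}
Fix a deterministic set $V$ with $1\le|V|\le m$, and let $u=2mL$. By Gaussian concentration, $\|\Pi_V\be\|\le\sqrt m+\sqrt{2u}\le CL$ with probability at least $1-e^{-u}$. Next consider
\[
\bu_V=\sum_{k\notin V}\Pi_V\x_k\,\bar\theta_k\,\1\{|\bar\theta_k|\,\|\Pi_V\x_k\|\le\eta\}.
\]
Its inner product with a unit vector in the range of $\Pi_V$ is a sum of independent terms bounded by $\eta$, with total variance at most $\omega^2$. Since $\E\bar\theta_k=0$, the mean of this sum is bounded in absolute value by
\[
\sum_k\|\Pi_V\x_k\|\;\E\big[|\bar\theta_k|\,\1\{|\bar\theta_k|\,\|\Pi_V\x_k\|>\eta\}\big]\le\frac{\omega^2}{\eta}\sum_k\|\Pi_V\x_k\|^2\le\frac{m\omega^2}\eta .
\]
Apply Bernstein's inequality along an orthonormal basis of the range. With probability at least $1-2me^{-u}$,
\[
\|\bu_V\|\le C\sqrt m\,\big(m\omega^2/\eta+\omega\sqrt u+\eta u\big)\le1 .
\]
The same bounds hold for $\be'$ and for the vector $\bu_V'$ built from $\bt'$. There are at most $p^m$ sets $V$, so all these bounds hold simultaneously with probability at least $1-\delta/10$. We work on this event and on that of Lemma \ref{lem:closure}.

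If $V$ is closed, all the indicators in $\bu_V$ and $\bu_V'$ equal $1$. Projecting the identity $\X(\bt-\bt')=\be'-\be$ then gives
\begin{equation}\label{eq:closedsmall}
\|\bv_V\|=\|\Pi_V(\be'-\be)-\bu_V+\bu_V'\|\le CL\qquad\text{for closed $V$ with $|V|\le m$.}
\end{equation}

Let $S\ne S'$ be clusters. We cannot have both $S'\subseteq\cl(S)$ and $S\subseteq\cl(S')$, since the closures would then coincide. Suppose that $S'$ is not contained in $\cl(S)$, so that it is disjoint from $\cl(S)$. Then
\[
|\langle\bv_S,\bv_{S'}\rangle|\le\sum_{k\in S'}2a_k\|\Pi_{\cl(S)}\x_k\|\,\|\bv_S\|\le2m\eta\|\bv_S\| .
\]
In either case,
\begin{equation}\label{eq:pair}
|\langle\bv_S,\bv_{S'}\rangle|\le2m\eta\max\{\|\bv_S\|,\|\bv_{S'}\|\}.
\end{equation}

Now take $V=\cl(S)$, and let $S_0$ be the cluster in $V$ with the longest vector. By \eqref{eq:pair},
\[
\langle\bv_{S_0},\bv_V\rangle\ge\|\bv_{S_0}\|^2-2m^2\eta\|\bv_{S_0}\|.
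\]
Hence $\|\bv_S\|\le\|\bv_{S_0}\|\le\|\bv_V\|+2m^2\eta\le CL$ by \eqref{eq:closedsmall}. Substituting this into \eqref{eq:pair} finishes the proof.
\end{proof}

\subsection{Near-orthogonality}

We next upgrade the entrywise bound of Lemma \ref{lem:neutral} to an operator norm bound.

\begin{lemma}\label{lem:count}
With probability at least $1-\delta/10$, for every $s\ge1$ and every $\bxi$ in the span of at most $s$ columns of $\X$,
\[
\#\{k:a_k|\langle\x_k,\bxi\rangle|>1\}\le C(\omega^2\|\bxi\|^2+sL).
\]
\end{lemma}
\begin{proof}
The claim is trivial if $\|\bxi\|>\sqrt p/\omega$. In each of the at most $p^s$ subspaces, take an $(e^{-L}/2)$-net of the ball of radius $\sqrt p/\omega$. Together these nets have at most $e^{CsL}$ points.

For a net point $\bxi_0$, let $N(\bxi_0)=\#\{k:a_k|\langle\x_k,\bxi_0\rangle|>1/2\}$. Lemma \ref{lem:spread} with $u=4$ gives
\[
\P[N(\bxi_0)\ge r]\le\frac1{r!}\Big(\sum_k8\omega^2\langle\x_k,\bxi_0\rangle^2\Big)^r\le e^{-r}\qquad\text{for integers }r\ge8e^2\omega^2\|\bxi_0\|^2 .
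\]
A union bound over $s$ and the net points shows that, with probability at least $1-\delta/20$, all of them satisfy $N(\bxi_0)\le C(\omega^2\|\bxi_0\|^2+sL)$. On $E_0$, the count for $\bxi$ is at most $N(\bxi_0)$ for the nearest net point $\bxi_0$, and $\|\bxi_0\|\le\|\bxi\|+1$.
\end{proof}

The following lemma is deterministic.

\begin{lemma}\label{lem:gram}
Let $\bv_1,\ldots,\bv_r$, with $r\le p$, have length at most $\Lambda$. Let $B_{ij}=\langle\bv_i,\bv_j\rangle\1\{i\ne j\}$, and suppose $|B_{ij}|\le\eta_1$. Suppose also that, for some $\alpha>0$ and $\beta\ge1$, every $\bxi=\sum_{i\in I}\bv_i$ and every $t>0$ satisfy
\begin{equation}\label{eq:count}
\#\{j:|\langle\bv_j,\bxi\rangle|>t\}\le\alpha\|\bxi\|^2/t^2+\beta|I| .
\end{equation}
Then $\|\B\|_\op\le C\log(ep)\big(\beta\eta_1+\Lambda\sqrt{\alpha\beta\log(ep)}+\alpha\beta\big)$.
\end{lemma}
\begin{proof}
Let $\kappa$ be the maximum of $|\1_{I'}^\top\B\1_I|/\sqrt{|I||I'|}$ over nonempty $I,I'$. As in \cite{BN}, it suffices to bound $\kappa$. Indeed, a nonnegative vector with decreasing entries can be written as $\bu=\sum_k(u_k-u_{k+1})\1_{[k]}$, and
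\[
\sum_k(u_k-u_{k+1})\sqrt k\le\sum_k\frac{u_k}{\sqrt k}\le\|\bu\|\sqrt{\log(ep)} .
\]
Splitting a general vector by sign gives $\|\B\|_\op\le2\kappa\log(ep)$.

We first bound the rows of $\B$. Write $\sum_jB_{ij}^2=\int_0^{\eta_1}2t\,\#\{j:|B_{ij}|>t\}\,\dd t$. Bound the count by $p$ for $t<\eta_1/\sqrt p$, and by \eqref{eq:count} with $I=\{i\}$ otherwise. This gives
\[
\sum_jB_{ij}^2\le\varrho^2:=(\beta+1)\eta_1^2+\alpha\Lambda^2\log p .
\]
If $\kappa^2\le4096\beta\varrho^2$ we are done, so assume the opposite.

Let $I,I'$ attain $\kappa$, with sizes $s\le s'$. Changing the sign of $\B$ if necessary, assume $\1_{I'}^\top\B\1_I>0$. Removing one index $j$ from $I'$ leaves a sum of at most $\kappa\sqrt{s(s'-1)}$. Therefore
\[
\sum_{i\in I}B_{ji}\ge t_0:=\frac\kappa2\sqrt{s/s'}\qquad\text{for all }j\in I' .
\]

Form $I_0$ by keeping each element of $I$ independently with probability $w=\min\{1,s'/(32\beta s)\}$. Call $j\in I'$ \emph{good} if $\sum_{i\in I_0}B_{ji}>wt_0/2$. If $w=1$, every $j\in I'$ is good. Otherwise, Chebyshev's inequality shows that $j$ fails to be good with probability at most
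\[
\frac{4\varrho^2}{wt_0^2}=\frac{512\beta\varrho^2}{\kappa^2}\le\frac18 .
\]
By Markov's inequality, some outcome has $|I_0|\le4ws$ and at least $s'/2$ good indices. Fix this outcome and let $\bxi=\sum_{i\in I_0}\bv_i$. Then $\|\bxi\|^2\le|I_0|(\Lambda^2+\kappa)$, and each good $j\notin I_0$ has $|\langle\bv_j,\bxi\rangle|>wt_0/2$. By \eqref{eq:count},
\[
\frac{s'}2\le\frac{4\alpha\|\bxi\|^2}{w^2t_0^2}+(\beta+1)|I_0|\le\frac{64\alpha(\Lambda^2+\kappa)s'}{w\kappa^2}+\frac{s'}4 .
\]
Since $s\le s'$, we have $1/w\le32\beta$. Thus $\kappa^2\le C\alpha\beta(\Lambda^2+\kappa)$, and so $\kappa\le C(\Lambda\sqrt{\alpha\beta}+\alpha\beta)$.
\end{proof}

From now on, $\B$ is the Gram matrix of the cluster vectors $\bv_S$ with its diagonal set to zero. Let $\mathcal B=\{S:|S|\le m,\ \mu(S)\ge\mu_0\}$, so that $|\mathcal B|\le1/\mu_0$. Define
\[
\Omega=\{(\bt,\bt'):\text{ every cluster is in }\mathcal B\text{ and }\|\B\|_\op\le1/2\}.
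\]

\begin{corollary}\label{cor:omega}
$\P[(\bt,\bt')\notin\Omega]\le\delta/2$.
\end{corollary}
\begin{proof}
Work on the events of Lemmas \ref{lem:neutral} and \ref{lem:count}. A sum $\bxi$ of $r$ cluster vectors lies in the span of at most $mr$ columns. If $|\langle\bv_S,\bxi\rangle|>t$, then some $k\in S$ has $2ma_k|\langle\x_k,\bxi\rangle|>t$. Lemma \ref{lem:count}, applied to $2m\bxi/t$, therefore gives \eqref{eq:count} with $\alpha=CL^2\omega^2$ and $\beta=CL^2$. Lemma \ref{lem:neutral} gives $\Lambda=CL$ and $\eta_1=C\eta L^2$. By Lemma \ref{lem:gram},
\[
\|\B\|_\op\le C(L^5\eta+L^{9/2}\omega+L^5\omega^2)\le CL^{-1/4}\le1/2 .\qedhere
\]
\end{proof}

\subsection{Completing the proof}

We use the following theorem of Eldan, Koehler and Zeitouni \cite[Theorem 1]{EKZ}. If $\nu(\mathbf s)\propto\exp(\frac12\mathbf s^\top\mathbf J\mathbf s)$ on $\{\pm1\}^r$ with $0\preceq\mathbf J\prec\Id$, then every function $\phi$ satisfies
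\begin{equation}\label{eq:ekz}
(1-\|\mathbf J\|_\op)\Var_\nu(\phi)\le\sum_{i=1}^r\E_\nu\Var_\nu(\phi\mid\mathbf s_{-i}).
\end{equation}

We also need to control the cost of proposing from the prior. Define
\[
\ell_S(\bt_{-S})=\int\ell(\bt)\,g^{\otimes S}(\dd\bt_S),\qquad \mathcal I_S(\bt)=\frac{\ell(\bt)}{\ell_S(\bt_{-S})}.
\]

\begin{lemma}\label{lem:info}
For each fixed $S$, we have $\E[\mathcal I_S(\bt)^{1/2}]\le2^{|S|}$ under the joint law of $(\bt,\y)$.
\end{lemma}
\begin{proof}
With $\bu=\tilde\bt_S-\bt_S$,
\[
\mathcal I_S(\bt)^{-1}=\int\exp\big(\langle\be,\X_S\bu\rangle-\tfrac12\|\X_S\bu\|^2\big)\,g^{\otimes S}(\dd\tilde\bt_S).
\]
Partition $\R$ into the cells $c_i=\E\theta_1+[i-\frac12,i+\frac12)$, $i\in\mathbb Z$. Restrict the integral to the product of cells containing $\bt_S$, and let $G$ be its prior mass. Jensen's inequality gives
\[
\mathcal I_S(\bt)\le G^{-1}\exp\big(-\langle\be,\X_S\bar\bu\rangle+|S|/2\big),
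\]
where $\bar\bu$ depends only on $\bt_S$ and $\|\bar\bu\|^2\le|S|$. Hence
\[
\E[\mathcal I_S^{1/2}]\le\Big(e^{3/8}\sum_i\sqrt{g(c_i)}\Big)^{|S|}.
\]
For $i\ne0$ we have $g(c_i)\le\omega^4(|i|-\frac12)^{-4}$, so the sum is at most $1+10\omega^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:wpi}]
Fix $\y$, and let $\langle\cdot\rangle$ denote expectation under $\pi_\y\otimes\pi_\y$. For a partition $\mathcal S$ of $[p]$, let $\Omega_{\mathcal S}$ be the part of $\Omega$ on which the clusters are $\mathcal S$. For $\mathbf s\in\{\pm1\}^{\mathcal S}$, let $\Phi_{\mathbf s}$ exchange $\bt$ and $\bt'$ on the clusters with $s_S=-1$. These maps form a group that preserves $g^{\otimes2p}$. They also preserve $\Omega_{\mathcal S}$, because they replace $\bv_S$ by $s_S\bv_S$.

We have
\[
\ell(\bt)\ell(\bt')=\exp\big(-\|\y-\X(\bt+\bt')/2\|^2-\|\X(\bt-\bt')\|^2/4\big).
\]
As a function of $\mathbf s$, the density of $\pi_\y\otimes\pi_\y$ at $\Phi_{\mathbf s}(\bt,\bt')$ is therefore proportional to the probability measure $\nu(\mathbf s)\propto\exp(-\mathbf s^\top\B\mathbf s/4)$. Averaging over the group gives, for every $F\ge0$,
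\begin{equation}\label{eq:orbit}
\langle\1_{\Omega_{\mathcal S}}F\rangle=\Big\langle\1_{\Omega_{\mathcal S}}\sum_{\mathbf s}\nu(\mathbf s)\,F\circ\Phi_{\mathbf s}\Big\rangle .
\end{equation}

Let $\phi(\mathbf s)$ be the value of $f$ at the first component of $\Phi_{\mathbf s}(\bt,\bt')$. Its value at the second component is then $\phi(-\mathbf s)$. The measure $\nu$ is even, and \eqref{eq:ekz} applies with $\mathbf J=(\|\B\|_\op\Id-\B)/2$, whose norm is at most $1/2$. Writing $\mathbf s^S$ for $\mathbf s$ with one sign flipped, we get
\[
\E_\nu(\phi(\mathbf s)-\phi(-\mathbf s))^2\le4\Var_\nu(\phi)\le8\sum_{S\in\mathcal S}\E_\nu\Big[\min\Big\{1,\frac{\nu(\mathbf s^S)}{\nu(\mathbf s)}\Big\}(\phi(\mathbf s)-\phi(\mathbf s^S))^2\Big].
\]
Apply \eqref{eq:orbit} to both sides and sum over $\mathcal S$. This yields
\begin{equation}\label{eq:var}
2\Var_{\pi_\y}(f)\le\langle\1_{\Omega^c}\rangle(\osc f)^2+8\sum_{S\in\mathcal B}\mathcal F_S ,
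\end{equation}
where
\[
\mathcal F_S=\frac1{Z^2}\int\min\{\ell(\bt)\ell(\bt'),\,\ell(\tilde\bt)\ell(\tilde\bt')\}\,(f(\bt)-f(\tilde\bt))^2\,\dd g^{\otimes2p}.
\]
Here $Z=\int\ell\,\dd g^{\otimes p}$, and $(\tilde\bt,\tilde\bt')$ is the pair $(\bt,\bt')$ exchanged on $S$.

Fix $R>0$. The regions $\{\mathcal I_S(\bt')>R\}$ and $\{\mathcal I_S(\tilde\bt')>R\}$ each contribute at most $\pi_\y(\mathcal I_S>R)(\osc f)^2$ to $\mathcal F_S$. Elsewhere the minimum is at most $R\,\ell_S(\bt_{-S}')\min\{\ell(\bt),\ell(\tilde\bt)\}$. Integrating out $\bt_{-S}'$ gives
\[
\mathcal F_S\le R\,\mathcal D_S+2\pi_\y(\mathcal I_S>R)(\osc f)^2,
\]
where
\[
\mathcal D_S=\frac1Z\iint\min\{\ell(\bt),\ell(\tilde\bt)\}(f(\bt)-f(\tilde\bt))^2\,g^{\otimes p}(\dd\bt)\,g^{\otimes S}(\dd\tilde\bt_S).
\]
By the definition of $Q$, we have $\mathcal E_\y(f)=\frac14\sum_S\mu(S)\mathcal D_S$. So \eqref{eq:var} becomes
\[
\Var_{\pi_\y}(f)\le\frac{16R}{\mu_0}\mathcal E_\y(f)+r(\y)(\osc f)^2,\qquad r(\y)=\tfrac12\langle\1_{\Omega^c}\rangle+8\sum_{S\in\mathcal B}\pi_\y(\mathcal I_S>R).
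\]
Take $R=(2^{m+4}/(\mu_0\delta))^2$. Corollary \ref{cor:omega}, Lemma \ref{lem:info} and Markov's inequality give $\E[r(\y)]\le\delta$. Finally, $16R/\mu_0\le\sT_q(L)$.
\end{proof}

\section{Analysis of the annealing scheme}\label{app:anneal}

Define the variational gap $\Delta_g(\y)=\Psi(g)-\E[W_g\mid\y]$.

\begin{proposition}\label{prop:anneal}
Let $g\in\mathcal P(M)$ with $M\ge1$. For all $\y,N,T$,
\[
0\le\DKL(\rho_{g,\y}\,\|\,\pi_\y)\le\Delta_g(\y).
\]
If Assumption \ref{ass} holds with $L=\log(pM/\delta)$, then $\E_g[\Delta_g(\y)]\le\delta$ for some $N,T\le\sT_q(L)$ that depend only on $(q,p,M,\delta)$.
\end{proposition}
\begin{proof}
Condition on $(\y,\z)$. Let $\rho_i$ be the law of $\bt^i$, and let $h_i=H_i-H_{i-1}$. Since $\Psi(g)=\sum_i\log\E_{\pi_{i-1}}e^{h_i}$, the conditional gap is
\[
\Delta=\sum_{i=1}^N\big(\log\E_{\pi_{i-1}}e^{h_i}-\E_{\rho_{i-1}}h_i\big).
\]
By data processing,
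\[
\DKL(\rho_i\|\pi_i)\le\DKL(\rho_{i-1}\|\pi_i)=\DKL(\rho_{i-1}\|\pi_{i-1})+\log\E_{\pi_{i-1}}e^{h_i}-\E_{\rho_{i-1}}h_i .
\]
Summing gives $\DKL(\rho_N\|\pi_\y)\le\Delta$. Averaging over $\z$ and using convexity proves the first claim.

For the second claim, differentiating $H_i$ in the angle shows that on $[-M,M]^p$,
\begin{equation}\label{eq:gamma}
|h_i|\le\Gamma/N,\qquad \Gamma=2\sqrt p\,M(\|\X^\top\y\|+\|\X^\top\z\|)+pM^2 .
\end{equation}
Moreover $\E\Gamma^4\le C(pM^2)^4$. Hoeffding's lemma then gives
\begin{equation}\label{eq:gap}
\Delta\le\frac{\Gamma^2}{2N}+2\Gamma\max_i\dTV(\rho_i,\pi_i).
\end{equation}

Each $\y_i$ follows the model with noise variance at least $1$. We may therefore apply Theorem \ref{thm:wpi} to $\pi_i$, with a tolerance $\delta'$ chosen below. Let $\kappa\ge1$ and $r_i$ be the resulting constant and remainder, so that $\E r_i\le\delta'$. Since $0\preceq Q_i\preceq\Id$, one application of $Q_i$ reduces the variance of a function by at least its Dirichlet form. It does not increase the oscillation. Iterating,
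\[
\Var_{\pi_i}(Q_i^Tf)\le(e^{-T/\kappa}+r_i)(\osc f)^2 .
\]

Suppose $\Gamma\le N/2$. Then $f=\dd\pi_{i-1}/\dd\pi_i$ takes values in $[e^{-2\Gamma/N},e^{2\Gamma/N}]$, so $\osc f\le5\Gamma/N$. By reversibility, $Q_i^Tf$ is the density of $\pi_{i-1}Q_i^T$ with respect to $\pi_i$. Hence
\[
\dTV(\rho_i,\pi_i)\le\dTV(\rho_{i-1},\pi_{i-1})+\frac{5\Gamma}{2N}\sqrt{e^{-T/\kappa}+r_i}.
\]
If instead $\Gamma>N/2$, then $\Delta\le2\Gamma\le4\Gamma^2/N$. Combining the two cases with \eqref{eq:gap} and the Cauchy--Schwarz inequality,
\[
\E\Delta\le Cp^2M^4\Big(\frac1N+\sqrt{e^{-T/\kappa}+\delta'}\Big).
\]
Take $N=\lceil3Cp^2M^4/\delta\rceil$, $\delta'=N^{-2}$ and $T=\lceil\kappa\log(1/\delta')\rceil$. Then $\E\Delta\le\delta$. Also $\log(p/\delta')\le CL$, so Theorem \ref{thm:wpi} was applicable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sampling}]
We have $\|\bar g\|_q\le\|g\|_q$. Apply Proposition \ref{prop:anneal} to $\bar g$, with $M=p/\delta$ and tolerance $\delta^2/2$. By Pinsker's inequality, when $\y$ is drawn under $\bar g$, the law of $(\y,\bt^N)$ is within $\delta/2$ in total variation of the law of $(\y,\bt)$. Also $\dTV(\bar g^{\otimes p},g^{\otimes p})\le pM^{-4}\le\delta/4$. Generating the data under $g$ instead of $\bar g$ thus changes each of these two laws by at most $\delta/4$.
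\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mixed}]
Write $\bt=\bt_1+\bt_2$, with $\bt_1\sim h^{\otimes p}$ and $\bt_2\sim\N(0,\tau^2\Id)$ independent. Let $\boldsymbol\Sigma=\sigma^2\Id+\tau^2\X\X^\top$. Then $\boldsymbol\Sigma^{-1/2}\y$ follows \eqref{eq:model} with prior $h$, unit noise, and design $\boldsymbol\Sigma^{-1/2}\X$. The squared operator norm of this design is $(\tau^2+\sigma^2/\|\X\|_\op^2)^{-1}$. Sample $\bt_1$ by Theorem \ref{thm:sampling}, and then sample $\bt_2$ exactly from its Gaussian conditional law given $(\bt_1,\y)$.
\end{proof}

\section{Proof of the NPMLE guarantee}\label{app:eb}

By decreasing $\delta$, we may assume that $\delta\le1/10$ and that $L$ is large. It suffices to prove Theorem \ref{thm:eb} with $C\delta$ in place of $\delta$.

\subsection{Covering net}

\begin{lemma}\label{lem:net}
There are an explicit finite set $\mathcal A\subset\mathcal P(M)$ and a function $e(\y)\ge0$ with
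\[
\log|\mathcal A|\le CD,\qquad \max_{g\in\mathcal A}\|g\|_q\le b+D^{-7},\qquad \int e(\y)\,\dd\y\le\delta^2,
\]
such that for all $\y$,
\begin{equation}\label{eq:dominate}
\sup_{g\in\mathcal H}P_g(\y)\le e^\delta\Big(\max_{g\in\mathcal A}P_g(\y)+e(\y)\Big).
\end{equation}
\end{lemma}
\begin{proof}
We combine the reparametrization of \cite{FGSW} with moment matching as in \cite{GvdV}. Let $\psi$ be the $\N(0,1/2)$ density. Then $\y=\X\boldsymbol\varphi+\tilde\be$ in law, where $\tilde\be\sim\N(0,\Id-\X\X^\top/2)$ and the coordinates of $\boldsymbol\varphi$ are i.i.d.\ with density
\[
\psi*g(x)=\psi(x)\int e^{2x\theta-\theta^2}\dd g(\theta).
\]
Let $\zeta=\delta/(3p)$ and $R\ge\bar M$. We modify $g\in\mathcal H$ in three steps. Each step decreases $\psi*g$ on $[-R,R]$ by a factor of at most $e^\zeta$.

First, if $\mathcal H=\mathcal G$, take $k=\lceil C(R\bar M+L)\rceil$. For $|x|\le R$ and $|\theta|\le\bar M$, the degree $k$ Taylor polynomial of $e^{2x\theta}$ has relative error at most $\zeta/4$. By Carath\'eodory's theorem, we may replace $g$ by a prior in $\mathcal P(M)$ with at most $K'=k+3$ atoms that gives the same integrals to $|\theta|^q$ and to $\theta^ie^{-\theta^2}$ for $0\le i\le k$. If $\mathcal H=\mathcal G_K$, we skip this step and set $K'=K$.

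Second, move each atom toward zero onto the grid $(\zeta/(4R))\mathbb Z$. This changes $2x\theta-\theta^2$ by at most $\zeta$.

Third, let $U=\lceil K'\max\{2/\zeta,(\bar MD^7)^q\}\rceil$, and replace each weight $w$ by $\lceil e^{-\zeta}wU\rceil/U$. The new weights sum to at most $1$, and we put the remaining mass at zero. The $q$th absolute moment increases by at most $D^{-7q}$.

Let $\mathcal A$ consist of all priors in $\mathcal P(M)$ with at most $K'+1$ atoms on the grid, weights in $U^{-1}\mathbb Z$, and $L^q$ norm at most $b+D^{-7}$. Then
\[
\log|\mathcal A|\le CK'(L+\log R+\log K').
\]
Take $R=C_2\bar ML$ if $\mathcal H=\mathcal G$, and $R=C_2\bar MKL$ otherwise. For a large constant $C_2$, both $\log|\mathcal A|\le CD$ and $(R-\bar M)^2\ge\log|\mathcal A|+3L$ hold.

Let $\psi_R(x)=\psi(|x|-\bar M)\1\{|x|>R\}$, whose integral is at most $e^{-(R-\bar M)^2}$. Each $g\in\mathcal H$ now has some $g'\in\mathcal A$ with
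\[
\psi*g\le e^{\delta/p}(\psi*g'+\psi_R)\qquad\text{on all of }\R .
\]
Take the product over coordinates and integrate against the conditional density of $\y$ given $\boldsymbol\varphi$. This gives $P_g\le e^\delta(P_{g'}+e_{g'})$, where $e_{g'}\ge0$ depends only on $g'$ and
\[
\int e_{g'}=\Big(1+\int\psi_R\Big)^p-1\le2pe^{-(R-\bar M)^2}.
\]
The function $e=\sum_{g'\in\mathcal A}e_{g'}$ has the required properties.
\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem \ref{thm:eb}]
Every $g\in\mathcal A$ satisfies Assumption \ref{ass} at level $CD$. By Proposition \ref{prop:anneal}, we can choose $N,T\le\sT_q(D)$ so that $\E_g\Delta_g\le\delta^2/|\mathcal A|$ for all $g\in\mathcal A$. Let $\tilde g=\tilde g(\y)$ maximize $P_g(\y)$ over $\mathcal A$. We exclude three events, each of probability $O(\delta)$ under $g_*$.

First, $\P_{g_*}[e(\y)>\delta P_{g_*}(\y)]\le\delta$. Off this event, since $g_*\in\mathcal H$, the bound \eqref{eq:dominate} gives
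\[
\Psi(\tilde g)\ge\sup_{g\in\mathcal H}\Psi(g)-3\delta .
\]

Second, applying \eqref{eq:dominate} to $g_*$,
\[
\P_{g_*}[\Delta_{\tilde g}(\y)>\delta]\le e^\delta\Big(\int\1\{\Delta_{\tilde g}(\y)>\delta\}P_{\tilde g}(\y)\,\dd\y+\delta^2\Big)
\le e^\delta\Big(\sum_{g\in\mathcal A}\P_g[\Delta_g>\delta]+\delta^2\Big)\le2\delta .
\]

Third, $|W_g|\le\Gamma$ for all $g\in\mathcal A$, where $\Gamma$ is given by \eqref{eq:gamma} with $\bar M$ in place of $M$. Also $\E_{g_*}\Gamma^2\le Cp^2\bar M^4$. Use $\lceil C|\mathcal A|p^2\bar M^4/\delta^3\rceil$ runs for each prior, each with a fresh $\z$. By Chebyshev's inequality, with probability at least $1-\delta$, all the averages are within $\delta$ of their conditional means $\Psi(g)-\Delta_g(\y)$.

Off the three events,
\[
\Psi(\hat g)-\Delta_{\hat g}(\y)\ge\Psi(\tilde g)-3\delta .
\]
Since $\Psi(\hat g)\le\Psi(\tilde g)$ and $\Delta_{\hat g}\ge0$, we obtain $\Delta_{\hat g}(\y)\le3\delta$ and $\Psi(\hat g)\ge\sup_{\mathcal H}\Psi-6\delta$. The first claim of Proposition \ref{prop:anneal} now gives the bound on the KL divergence. The total number of steps is at most $\sT_q(D)$.
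\end{proof}

\section{Proof of the lower bound}\label{app:lower}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Arrange vertex sets $V_1,\ldots,V_{2s}$, each of size $N$, in a cycle. Join every vertex of $V_i$ to every vertex of $V_{i+1}$. Let $\X$ be the unsigned vertex-edge incidence matrix, so that $n=2sN$ and $p=2sN^2$. The graph is $2N$-regular, which gives $\|\X\|_\op^2=4N$. Take
\[
g=(1-w)\delta_0+w\delta_{\sqrt s},\qquad w=s^4/N^2 .
\]
This yields \eqref{eq:lowerscale}.

Identify $\bt$ with its set of nonzero edges, and let $k_i(\bt)$ count those between $V_i$ and $V_{i+1}$. We take $A=\{\bt:k_1(\bt)\text{ is even}\}$.

Let $\bu$ be $\y/\sqrt s$ rounded entrywise to integers, and let $\Omega_\y=\{\bt:\X\bt=\sqrt s\,\bu\}$. A Gaussian tail bound gives $\E\,\pi_\y(\Omega_\y^c)\le4sNe^{-s/8}$. Since $s\ge\log^2N$, with probability tending to $1$,
\begin{equation}\label{eq:fiber}
\pi_\y(\Omega_\y^c)\le e^{-s/10}.
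\end{equation}
On $\Omega_\y$ the sums $k_{i-1}+k_i=n_i:=\sum_{v\in V_i}u_v$ are fixed. Two members of $\Omega_\y$ with different values of $k_1$ therefore differ in every $k_i$, and so in at least $2s$ coordinates. A transition of $Q'$ from $A$ to $A^c$ must thus start or end in $\Omega_\y^c$. By stationarity and \eqref{eq:fiber}, such transitions have total probability at most $2e^{-s/10}$.

It remains to show that $\pi_\y(A)\to1/2$ in probability. Call $\bt$ \emph{regular} if it is a matching and $|k_i-s^4|\le s^{8/3}$ for all $i$. The expected number of pairs of nonzero edges sharing a vertex is at most $4s^9/N$. By Chebyshev's inequality, some $k_i$ is out of range with probability at most $2s^{-1/3}$. Both bounds tend to zero, so the regular members of $\Omega_\y$ have posterior mass tending to $1$ in probability.

When such a member exists, $\bu$ is a $0/1$ vector, and $\Omega_\y$ is the set of matchings that cover exactly its support. These all have the same posterior mass. The number of them with counts $(k_i)$ is
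\[
\prod_i\binom{n_i}{k_i}k_i!=\frac{\prod_in_i!}{\prod_ik_i!}.
\]
The injective map $k_i\mapsto k_i+(-1)^{i+1}$ preserves the $n_i$ and changes the parity of $k_1$. For regular counts, it multiplies the number of matchings by
\[
\frac{\prod_{i\text{ even}}k_i}{\prod_{i\text{ odd}}(k_i+1)}\ge(1-3s^{-4/3})^s=1-o(1).
\]
Hence $\pi_\y(A^c)\ge\pi_\y(A)-o_\P(1)$, and the same holds with $A$ and $A^c$ interchanged.
\end{proof}

\end{document}
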